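\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{pre}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\ten}[1]{\underline{\mathbf{#1}}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\sq}{sq}
\DeclareMathOperator{\fr}{fr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\begin{document}
\begin{frontmatter}

\title{Tensor Singular Value Decomposition with Almost Optimal Spectral Error in a Single Pass over the Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Randomized algorithms for the tensor singular value decomposition (t-SVD) pay for accuracy with passes over the data. On an $m\times m\times m$ tensor, $v$ passes of subspace iteration can miss the optimal spectral error by a factor of order $m^{1/(2v-2)}$. We show that this trade-off can be avoided. For every tensor that is read frame by frame in its natural order, a single pass yields an approximation of tubal rank $R$ whose spectral error is within a factor $m^{o(1)}$ of the optimum, up to a polynomially small additive tolerance. The memory is $m^{o(1)}$ times the size of the output. With only polylogarithmic memory overhead, $v$ passes give the factor $m^{\gamma^v}\mathrm{polylog}(m)$ for any fixed $\gamma>0$. Hence $O(\log\log m)$ passes reach a polylogarithmic factor, where subspace iteration needs $\Omega(\log m/\log\log m)$. No spectral gap, incoherence or randomness of the data is assumed. The algorithm runs all steps of a power iteration simultaneously on a hierarchy of time--frequency windows. We also give an application to tensor completion.
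\end{abstract}
\end{frontmatter}

\section{Introduction}
Videos, hyperspectral images and simulation output are naturally stored as third-order tensors, and several decompositions are available to compress them \cite{kolda}. The tensor SVD (t-SVD) of Kilmer and Martin \cite{kilmer} is the one closest to the matrix SVD. A Fourier transform along the third mode turns the tensor into a list of matrices, and truncating the SVD of each gives a best approximation of prescribed tubal rank.

When the tensor does not fit in memory, the number of passes over it is the main cost. Randomized subspace iteration \cite{hmt} was extended to the t-SVD in \cite{zhang}. Following \cite{bjarkason}, Ahmadi-Asl, Phan and Cichocki \cite{source} adapted it to any budget of $v\ge2$ passes, and they named efficient single-pass algorithms as a goal. Single-pass sketches for the t-SVD appear in \cite{qi,single}.

With few passes, these methods are accurate only if the singular values decay quickly. Suppose that every Fourier slice is the $m\times m$ matrix $A=\mathrm{diag}(a,1,\dots,1)$, a signal above a noise floor. After $v$ passes with $\ell$ Gaussian test vectors $\Omega$, the row or column space of the output lies in the range of $A^{v-1}\Omega$. This range is almost orthogonal to the signal until $a^{v-1}$ is of order $\sqrt{m/\ell}$. So the spectral error can exceed the optimum by a factor of order $(m/\ell)^{1/(2v-2)}$. Related barriers hold for much larger classes of matrix algorithms. A mergeable summary, such as a linear sketch, needs $\Omega(m^2/a^4)$ bits to find the top singular vector when $\sigma_1/\sigma_2=a$ \cite{px}. An algorithm that takes $m^{2-\Omega(1)}$ linear measurements per round needs $\Omega(\log m/\log\log m)$ rounds to reach the factor $2$ \cite{kw1}.

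These barriers do not cover algorithms that change their test vectors \emph{during} a pass. Price and Xun \cite{px} showed that Oja's iteration \cite{oja} finds the top singular vector of a matrix in one pass over its rows once $\sigma_1/\sigma_2$ is polylogarithmic. See \cite{kw2} for refinements and \cite{onlinepca} for regret bounds for a randomized Oja iteration. This is the closest earlier work. The tensor version of Frequent Directions \cite{yi} also reads the data as rows of the Fourier slices.

Videos and simulations, however, are produced and stored frame by frame, that is, along the very mode that the t-SVD transforms. Each frame changes every entry of every Fourier slice, so no row of any slice is known before the pass ends. Moreover, the first half of the frames of a tensor of tubal rank one can have Fourier slices of high rank, with singular values that scale with the signal and not with the optimal error. Methods for row streams therefore do not apply. To our knowledge, no earlier algorithm for this reading order achieves both error factor and memory overhead $m^{o(1)}$ in any constant number of passes.

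This paper makes the following contributions.
\begin{itemize}
\item We prove that \emph{one} pass over the frames achieves both, for every tensor and every tubal rank (Theorem \ref{thm:main}).
\item We prove that, with polylogarithmic memory overhead, the exponent of the error factor decreases geometrically in the number of passes $v$, and not like $1/v$.
\item We derive a single-pass estimator for tensor completion.
\end{itemize}

Section \ref{sec:pre} fixes the notation and the computational model. Section \ref{sec:tsvd} recalls the t-SVD and introduces the windows. Section \ref{sec:alg} presents the algorithms and their error bounds. Section \ref{sec:app} treats completion and Section \ref{sec:con} concludes. The main proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}
Tensors are written as $\ten X$ and matrices as $X$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and all projectors are orthogonal. For a tensor of size $I_1\times I_2\times I_3$ we put $n=I_1+I_2$ and $T=I_3$. Its frontal slices $X_0,\dots,X_{T-1}$ are called \emph{frames}.

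\begin{defn}(Pass) A pass reads the frames in the order $X_0,\dots,X_{T-1}$, each of them column by column. Memory is counted in scalars, and arithmetic, including the SVD of stored matrices, is exact.
\end{defn}

This is the usual column-major order. Not even one frame is assumed to fit in memory. The algorithm is given the dimensions, a bound $M$ on the spectral norm of $\ten X$ (defined in Section \ref{sec:tsvd}), a tolerance $0<\varepsilon\le M$ and a failure probability $0<\delta<1$. We set
\[
\Lambda=\Lambda_0+\log_2\frac{I_1I_2I_3M}{\varepsilon\delta},
\]
where $\Lambda_0$ is a sufficiently large absolute constant. The letter $C$ denotes absolute constants. We write $a\lesssim b$ for $a\le\Lambda^Cb$, so that this symbol hides polylogarithmic factors. Every matrix dimension and sequence length that occurs in our algorithms is at most $2^{10\Lambda}$, and we assume this in all auxiliary statements.

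A \emph{Gaussian matrix} with $\ell$ columns has independent complex normal entries of variance $1/\ell$. Randomness enters the analysis only through the estimates \eqref{eq:G} of the Appendix, each use of which fails with probability at most $2^{-30\Lambda}$. ``With high probability'' means ``provided that all the estimates used hold''.

\begin{defn}(Norms of a sequence) For a finite sequence $A=(A_t)$ of matrices of equal size, let
\[
\sq(A)=\max\Big\{\Big\|\sum_tA_t^*A_t\Big\|,\Big\|\sum_tA_tA_t^*\Big\|\Big\}^{1/2},\qquad
\fr(A)=\Big(\sum_t\|A_t\|_F^2\Big)^{1/2}.
\]
For an interval $J$ of indices, put $A_J=\sum_{t\in J}A_t$. Let $\var(A)$ and $\var_F(A)$ be the maxima of $\sq((A_J)_J)$ and $\fr((A_J)_J)$ over all families of disjoint intervals.
\end{defn}

These are norms. The first two do not increase when terms are deleted or multiplied by scalars of modulus at most one. The \emph{dilation} $A\mapsto\left[\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right]$ preserves $\sq$ and $\var$, and multiplies $\fr$ and $\var_F$ by $\sqrt2$.

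\begin{defn}(Regular sequence) A sequence $D$ is $(r,\tau)$-\emph{regular} if $\sq(D)\le\tau$ and $D=D'+D''$ with $\var(D')\le\tau$ and $\var_F(D'')\le\sqrt r\,\tau$. Here $r\ge1$ is an integer.
\end{defn}

\begin{defn}(Streams) In a \emph{stream with delay} $p\ge1$, a fixed sequence $(D_t)$ is accessed through products of $D_t$ and $D_t^*$ with test matrices. These may depend only on the answers for the $D_s$ with $s\le t-p$.

In a \emph{windowed stream} the indices are divided into consecutive intervals $\mathcal T_1,\mathcal T_2,\dots$, called windows, and there are fixed matrices
\[
X_j=Z_j+\sum_{t\in\mathcal T_j}D_t .
\]
We may also multiply $X_j$, $Z_j$ and their adjoints by test matrices that depend only on the earlier windows. We call $D$ $(r,\tau)$-\emph{regular within windows} if it is regular when only intervals contained in a window are admitted in $\var$ and $\var_F$.
\end{defn}

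One should think of $Z_j$ as a rough estimate of $X_j$, and of the updates $D_t$ as the pieces of its residual.

\section{Tensor SVD and its windowed form}\label{sec:tsvd}
For a weight $g$ on $\{0,\dots,T-1\}$ and $\theta\in\mathbb R$, write
\[
X[g](\theta)=\sum_tg(t)\ee^{-\ii\theta t}X_t .
\]
The \emph{Fourier slices} of $\ten X$ are $\widehat X_f=X[1](\theta_f)$, where $\theta_f=2\pi f/T$ and $0\le f<T$. The t-product multiplies Fourier slices, and the t-SVD consists of their SVDs \cite{kilmer}. The \emph{tubal rank} is $\max_f\rank\widehat X_f$, and
\[
\|\ten X\|=\max_f\|\widehat X_f\|,\qquad \|\ten X\|_F^2=\frac1T\sum_f\|\widehat X_f\|_F^2 .
\]
Truncating every slice to rank $R$ gives the truncated t-SVD $\ten X_R$. It is a best approximation of tubal rank $R$ in both norms, and it occupies about $nRT$ scalars. Its spectral error is $\sigma_{R+1}(\ten X)=\max_f\sigma_{R+1}(\widehat X_f)$.

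A sharp cut in time destroys low tubal rank, so we use smooth cuts. Let $p=\lceil4\Lambda\rceil$. For an integer $w\ge1$, the discrete B-spline $\beta_w(t)$ is the coefficient of $z^t$ in $w^{1-p}(1+z+\dots+z^{w-1})^p$. It takes values in $[0,1]$ and is supported on $[0,p(w-1)]$. The generating function gives
\begin{equation}\label{eq:spline}
\sum_{j\in\mathbb Z}\beta_w(t-jw)=1,\qquad \beta_{bw}(t)=\sum_i\beta_b(i)\,\beta_w(t-iw).
\end{equation}

Fix integers $1\le w_0\le T$ and $B\ge2$. Put $w_{-1}=1$ and $w_h=w_0B^h$ for $h\ge0$, and let $h_*$ be the first index with $w_{h_*}>T$. The \emph{interior windows} of level $h$ are those functions $g_{h,j}(t)=\beta_{w_h}(t-jw_h)$ whose support lies in $[0,T-1]$, say $0\le j<m_h$. At level $-1$ they are the single frames, and at level $h_*$ there are none. For $h\ge0$ and $b=w_h/w_{h-1}$ we have
\begin{equation}\label{eq:children}
g_{h,j}=\sum_{0\le i<m_{h-1}}\beta_b(i-bj)\,g_{h-1,i}.
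\end{equation}
Summing the right side of \eqref{eq:children} over $j<0$, and over $j\ge m_h$, defines two \emph{boundary windows} $g_h^-$ and $g_h^+$. By \eqref{eq:spline}, $\sum_ig_{h-1,i}=\sum_jg_{h,j}+g_h^-+g_h^+$. Telescoping gives
\begin{equation}\label{eq:tele}
\widehat X_f=\sum_{h=0}^{h_*}\big(X[g_h^-](\theta_f)+X[g_h^+](\theta_f)\big).
\end{equation}

Every window of level $h$ is supported on at most $pw_h$ consecutive frames. It is a combination, with coefficients in $[0,1]$, of at most $pb$ consecutive interior windows of level $h-1$, its \emph{children}. Also, $g_{h,j-p}$ ends before $g_{h,j}$ begins, and these two windows have no child in common.

A \emph{chain} of level $h$ is either one boundary window, or the list of interior windows with $j$ in one residue class modulo $p$. For a given chain, let $\chi(i)$ be the coefficient of the child $g_{h-1,i}$. For $0\le i<m_{h-1}$, the number $\chi(i)$ is the sum of $\beta_b(i-bj)$ over a fixed finite arithmetic progression of indices $j$.

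\begin{pre}\label{prop:rank}
Let $\ten L$ have tubal rank at most $R$ and $\|\ten L\|\le2^{2\Lambda}K$. Fix $h$ and $\theta$, and put $k_h=\lceil3RT/w_h\rceil$. Then $L[g_{h,j}](\theta)=A_j+A_j'$ with $\sum_j\|A_j'\|_F\le K$, where the columns of all $A_j$ lie in one subspace of dimension at most $k_h$, and likewise their rows.
\end{pre}
\begin{proof}
We may assume that an interior window exists, so $w=w_h\le T$. By Fourier inversion, $L[g_{h,j}](\theta)$ is a combination of the $\widehat L_f$ whose coefficients have modulus
\[
\frac wT\Big|\frac{\sin(w\xi/2)}{w\sin(\xi/2)}\Big|^p,\qquad \xi=\theta-\theta_f\in[-\pi,\pi]\pmod{2\pi}.
\]
Let $A_j$ collect the terms with $|\xi|<2\pi/w$. There are at most $3T/w$ of them, the same for every $j$. The other coefficients are at most $2^{-p}w/T$. Hence $\sum_j\|A_j'\|_F\le T^2\sqrt{I_1}\,2^{-p}\|\ten L\|\le K$.
\end{proof}

A window of level $h$ is determined by its values at $pw_h$ frequencies, and each value has numerical rank about $RT/w_h$. At every level, therefore, the low-rank part of one window takes $\lesssim nRT$ scalars.

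\section{A pass-efficient algorithm with almost optimal spectral error}\label{sec:alg}
We begin with a matrix algorithm. Let $H_1,\dots,H_S$ be Hermitian $d\times d$ matrices, padded with zeros so that $S$ is a power of two. Let $c(t,s)$ be the number of dyadic subintervals of $\{1,\dots,S\}$ that contain both $t$ and $s$. Subspace iteration on $\sum_tH_t$ would finish one multiplication before starting the next. Algorithm \ref{alg:power} runs $q$ multiplications at once, each using weighted partial sums of the previous one. The sum in Line 3 needs only one running sum for each dyadic length and the last $p$ terms. So the memory is $O(d\ell q(p+\Lambda))$.

\begin{algorithm}[ht]
\caption{Overlapped power iteration}\label{alg:power}
\KwIn{A Hermitian stream $H_1,\dots,H_S$ with delay $p$; integers $q,\ell$.}
\KwOut{$Y=\sum_tF_t^{(q)}$.}
\For{$t=1,\dots,S$}{
Draw a $d\times\ell$ Gaussian matrix $F_t^{(0)}$\;
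$F_t^{(a)}=H_t\sum_{s\le t-p}c(t,s)F_s^{(a-1)}$ for $a=1,\dots,q$\;
}
\end{algorithm}

\begin{thm}\label{thm:power}
(Error of Algorithm \ref{alg:power}) Let $(H_t)$ be $(r,\tau)$-regular, $q=\lceil C\Lambda\rceil$ and $\ell=\lceil Cqr\rceil$. With high probability, every unit vector $u\perp\range(Y)$ satisfies
\[
\Big\|\sum_tH_tu\Big\|\le Cp^2\Lambda^3\tau .
\]
\end{thm}
\begin{proof}See the Appendix.\end{proof}

The Frobenius norm of the noise part $H'$ does not appear in this bound, whereas it governs the error of an ordinary sketch. The next result turns Algorithm \ref{alg:power} into a routine that cleans windows as they end. It lowers the Frobenius error from $\sqrt r\,\tau$ to about $\sqrt k\,\tau$, where $k$ is the true rank. This keeps the memory from growing from one level to the next.

\begin{thm}\label{thm:clean}
(Online cleaning) Consider a windowed stream of $I_1\times I_2$ matrices, with delay at most $5\Lambda$, whose updates are $(r,\tau)$-regular within windows. Suppose that there are matrices $L_j$, with columns in one subspace of dimension at most $k$ and rows in another, such that
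\[
\sq(X-L)\le\tau,\qquad \fr(Z-L)\le\sqrt r\,\tau,\qquad \sq(L)\le2^{10\Lambda}\tau .
\]
There is a routine that is given $k,r,\tau$, uses memory $\lesssim n(k+r)$, and outputs at the end of each window $j$ a matrix $\widetilde X_j$ of rank $\lesssim k$ in factored form. With high probability,
\[
\sq(\widetilde X-L)\lesssim\tau,\qquad \fr(\widetilde X-L)\lesssim\sqrt k\,\tau .
\]
\end{thm}
\begin{proof}See the Appendix.\end{proof}

Algorithm \ref{alg:pass} applies this routine at all levels during the same pass. Information flows only from short windows to long ones, and every routine uses its own random matrices. The parameters $k,r,\tau$ of the routines are specified in the proof of Theorem \ref{thm:pass}.

\begin{algorithm}[ht]
\caption{One pass over the frames}\label{alg:pass}
\KwIn{The frames of $\ten X$; parameters $R,K,\kappa,B$.}
\KwOut{A tensor $\widetilde{\ten L}$ of tubal rank at most $R$.}
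Set $w_0=\max\{1,\lfloor T/\kappa^2\rfloor\}$\;
If $\kappa^2\ge T$, clean the columns on arrival by Lemma \ref{lem:columns} to get frames $Z_t$; otherwise put $Z_t=0$\;
\ForEach{level $h\ge0$, chain, and $\theta\in\{2\pi f/(pw_h):0\le f<pw_h\}$, simultaneously}{
Run the routine of Theorem \ref{thm:clean} on the matrices $X[g](\theta)$, $g$ in the chain, to get $\widetilde X[g](\theta)$\;
For $h=0$ its updates are the columns of $\chi(t)\ee^{-\ii\theta t}(X_t-Z_t)$, each cut into $I_1T$ equal parts\;
For $h\ge1$ its updates are $\chi(i)\big(X[g_{h-1,i}](\theta)-\widetilde X[g_{h-1,i}](\theta)\big)$\;
}
Obtain $\widetilde X[g]$ at other frequencies by trigonometric interpolation\;
After the pass, insert the boundary estimates into \eqref{eq:tele} and compress each slice to rank $R$\;
\end{algorithm}

\begin{thm}\label{thm:pass}
(Error of Algorithm \ref{alg:pass}) Let $\ten X=\ten L+\ten N$ be real or complex, where $\ten L$ has tubal rank at most $R$, $\|\ten N\|\le K$, $\|\ten L\|\le\kappa K$ and $1\le\kappa\le2^{2\Lambda}$. Let $2\le B\le T+1$. Algorithm \ref{alg:pass} uses memory $\lesssim B^2nRT$, and with high probability
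\[
\|\widetilde{\ten L}-\ten L\|\le\Lambda^{c_0(1+\log_B\min\{T,\kappa^2\})}K,
\]
where $c_0$ is an absolute constant.
\end{thm}
\begin{proof}See the Appendix.\end{proof}

Further passes apply Algorithm \ref{alg:pass} to the residual. Each pass lowers $\kappa$, so the next one needs fewer levels and loses less. This gives the main result.

\begin{thm}\label{thm:main}
(Arbitrary number of passes) Let $v\ge1$ and $0<\gamma\le1/2$. There is a polynomial-time randomized algorithm that makes at most $v$ passes and stores at most
\[
\Lambda^{C/\gamma}\,(I_1+I_2)RI_3
\]
scalars, with the following property. For every real tensor $\ten X$ with $\|\ten X\|\le M$, it returns a real tensor $\widetilde{\ten X}$ of tubal rank at most $R$, in factored form, such that with probability at least $1-\delta$
\begin{equation}\label{eq:main}
\|\ten X-\widetilde{\ten X}\|\le\alpha\sigma,\qquad \alpha=\Lambda^C\,I_3^{\,\gamma^v},\qquad \sigma=\max\{\sigma_{R+1}(\ten X),\varepsilon\}.
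\end{equation}
On the same event,
\begin{equation}\label{eq:frob}
\|\ten X-\widetilde{\ten X}\|_F^2\le\|\ten X-\ten X_R\|_F^2+16R\alpha^2\sigma^2 .
\end{equation}
\end{thm}
\begin{proof}See the Appendix.\end{proof}

Table \ref{tab} lists the main cases. Its second row uses $\gamma=\sqrt{\log\Lambda/\log m}$, the third uses $\gamma=C\log\Lambda/(\zeta\log m)$, and the last uses $\gamma=1/2$. For comparison with \eqref{eq:frob}, the standard two-pass bound with oversampling $P$ has the excess term $\frac R{P-1}\|\ten X-\ten X_R\|_F^2$ \cite{zhang}. For a flat noise floor this is of order $Rm\sigma^2/P$, while one pass now gives $Rm^{o(1)}\sigma^2$.

\begin{table}[ht]
\centering\small
\caption{Bounds for an $m\times m\times m$ tensor with $M/(\varepsilon\delta)\le m^{O(1)}$. The overhead is the memory divided by the output size. The constants $\gamma,\zeta>0$ are arbitrary.}\label{tab}
\begin{tabular}{|l|c|c|c|}\hline
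Algorithm&Passes&Overhead&Error factor\\\hline
Subspace iteration \cite{source}&$v\ge2$&$\ell/R$&$\Omega((m/\ell)^{1/(2v-2)})$\\\hline
Theorem \ref{thm:main}&$1$&$\ee^{O(\sqrt{\log m\log\log m})}$&$\ee^{O(\sqrt{\log m\log\log m})}$\\
Theorem \ref{thm:main}&$1$&$m^\zeta$&$\mathrm{polylog}(m)$\\
Theorem \ref{thm:main}&$v\ge1$&$\mathrm{polylog}(m)$&$m^{\gamma^v}\mathrm{polylog}(m)$\\
Theorem \ref{thm:main}&$\lceil\log_2\log_2m\rceil$&$\mathrm{polylog}(m)$&$\mathrm{polylog}(m)$\\\hline
\end{tabular}
\end{table}

Several ingredients have precedents. Algorithm \ref{alg:power} is a relative of Oja's iteration, and dyadic decompositions of Rademacher--Menshov type also appear in \cite{px}. The use of imaginary step sizes in its analysis was suggested by the interpolation proof of the multivariate Golden--Thompson inequality \cite{sbt}. The growing subspace in Lemma \ref{lem:nested} follows Karnin and Liberty \cite{kl}, with a determinant potential as in \cite{cmp}. Spline refinement is classical \cite{unser}. Smooth windows are used against leakage in sparse Fourier transforms \cite{sfft}, and butterfly algorithms \cite{butterfly} trade time resolution for frequency resolution in a similar way.

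\section{An application to tensor completion}\label{sec:app}
The completion scheme of \cite{source} computes a low tubal rank approximation at every iteration. Theorem \ref{thm:main} shows that one pass already attains, up to the factor $\alpha$, the usual error bound for the exact truncated t-SVD of the rescaled observations. The observations need not be stored.

\begin{thm}
Let the real tensor $\ten A$ have tubal rank at most $R$ and entries of modulus at most $\mu$. Let each entry be observed independently with probability $\rho\ge\log(2nT/\delta)/(nT)$. Let $\ten X$ equal $\ten A/\rho$ on the observed entries and zero elsewhere. Apply Theorem \ref{thm:main} with $\varepsilon=\mu$ and $M=\mu I_1I_2I_3/\rho$. With probability at least $1-2\delta$,
\[
\frac{\|\widetilde{\ten X}-\ten A\|_F^2}{I_1I_2I_3}\le C\alpha^2\mu^2\,\frac{nRT\log(2nT/\delta)}{\rho I_1I_2I_3}.
\]
\end{thm}
\begin{proof}
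Each Fourier slice of $\ten X-\ten A$ is a sum of independent centered matrices of norm at most $\mu/\rho$, with variance parameter at most $nT\mu^2/\rho$. The matrix Bernstein inequality \cite[Theorem 1.6]{tropp} and a union bound give
\[
\|\ten X-\ten A\|\le K:=C\mu\sqrt{nT\log(2nT/\delta)/\rho}
\]
with probability at least $1-\delta$. Then $\sigma\le K$ in \eqref{eq:main}. Every slice of $\widetilde{\ten X}-\ten A$ has rank at most $2R$ and norm at most $2\alpha K$, and the bound follows.
\end{proof}

\section{Conclusion and future works}\label{sec:con}
One pass over the frames suffices to compute a truncated t-SVD with spectral error and memory both within subpolynomial factors of the optimal error and the output size. Doubly logarithmically many passes make both factors polylogarithmic. The results are asymptotic. The powers of $\Lambda$ are large, and we offer neither simulations nor a rounding error analysis. We do not know whether a single pass can make both factors polylogarithmic. Our proof loses a power of $\Lambda$ at each level, and one would have to make these losses add instead of multiply.

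\section{Appendix}

\subsection{Standard tools}
Let $\Omega$ be Gaussian with $\ell\ge C(k+\Lambda)$ columns. For a fixed subspace $V$ of dimension at most $k$ and a fixed matrix $A$, the following hold except with probability $2^{-30\Lambda}$ (see \cite[Section 10]{hmt} and \cite{vershynin}):
\begin{equation}\label{eq:G}
\tfrac12\|x\|\le\|x^*\Omega\|\le2\|x\|\ \ (x\in V),\qquad \|A\Omega\|\le C\big(\|A\|+\|A\|_F/\sqrt\ell\big).
\end{equation}
We use two consequences. First, if $A$ has $d$ rows, then
\begin{equation}\label{eq:R}
\|u^*A\|\le C\sqrt d\,\sigma_{k+1}(A)\quad\text{for all unit }u\perp\range(A\Omega).
\end{equation}
Indeed, if $A_k$ is the truncated SVD, then $\|u^*A_k\|\le2\|u^*A_k\Omega\|\le2\|(A-A_k)\Omega\|$. Second, if $A$ and a projector $Q$ both have rank at most $k$, then
\begin{equation}\label{eq:S}
\|A\Omega(Q\Omega)^\dagger-AQ\|\le C\|A(\Id-Q)\|,
\end{equation}
because the difference equals $A(\Id-Q)\Omega(Q\Omega)^\dagger$ and $\|(Q\Omega)^\dagger\|\le2$.

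We also use two classical facts \cite{zygmund}. Bernstein's inequality states that a polynomial $P$ of degree at most $q$ satisfies $|P'(0)|\le(q/\eta_0)\max_{[-\eta_0,\eta_0]}|P|$. The Dirichlet kernel $d_w(\theta)=\sum_{0\le t<w}\ee^{\ii\theta t}$ satisfies
\begin{equation}\label{eq:D}
\frac1w\sum_{0\le f<w}|d_w(\theta-2\pi f/w)|\le C\log(2w)\quad\text{for all }\theta .
\end{equation}
In particular, the mean of $|d_w|$ is at most $C\log(2w)$. If $A(\theta)=\sum_tA_t\ee^{-\ii\theta t}$ involves $w$ consecutive indices $t$, then
\begin{equation}\label{eq:I}
A(\theta)=\sum_{0\le f<w}\zeta_f\,A(2\pi f/w),\qquad |\zeta_f|=|d_w(\theta-2\pi f/w)|/w .
\end{equation}
The moduli $|\zeta_f|$ do not depend on where these indices lie.

\subsection{Proof of Theorem \ref{thm:power}}
Let $\lambda=1+\log_2S\le C\Lambda$ be the number of dyadic lengths, and let $H=\mathrm{diag}(H_1,\dots,H_S)$. For $f=(f_t)$ with $f_t\in\mathbb C^d$, define $(\Phi f)_J=\sum_{t\in J}f_t$ for every dyadic interval $J$. Then $\|f\|\le\|\Phi f\|\le\sqrt{2S}\|f\|$, and $\Phi^*\Phi$ has the blocks $c(t,s)\Id$. Let $E$ embed $\mathbb C^d$ as the coordinate $J=\{1,\dots,S\}$, so that $E^*\Phi f=\sum_tf_t$. Let $\mathcal C$ have the blocks $c(t,s)\Id$ for $s\le t-p$ and zero blocks elsewhere. Then
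\[
Y=G\Omega,\qquad G=E^*\Phi(H\mathcal C)^q,
\]
where $\Omega$ is Gaussian. Moreover,
\begin{equation}\label{eq:kernel}
\mathcal C+\mathcal C^*=\Phi^*\Phi-\Gamma,\quad\|\Gamma\|\le2p\lambda,\qquad\mathcal C=\Phi^*\mathcal S\Phi,\quad\|\mathcal S\|\le p\lambda .
\end{equation}
Here $\Gamma$ is the band $|t-s|<p$ of $\Phi^*\Phi$. To construct $\mathcal S$, first map the coordinate of the left half of each dyadic interval $J$ to that of its right half, multiplied by the number of dyadic intervals containing $J$. This map $\mathcal S_0$ has norm at most $\lambda$, and $\Phi^*\mathcal S_0\Phi$ is the strictly lower triangular part of $\Phi^*\Phi$. Then subtract the $p-1$ unwanted subdiagonals on the singleton coordinates.

\emph{Step 1: $G$ is close to low rank.} Group the rows and columns of $\Phi H\Phi^*$ by dyadic length. In each of the $\lambda^2$ resulting blocks, the entry for two nested intervals is $H_J$, where $J$ is the smaller one, and all other entries vanish. Such a block has norm at most $\var(H)$ and Frobenius norm at most $\var_F(H)$. Applying this to the two parts of $H=H'+H''$ gives
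\[
\|\Phi H'\Phi^*\|\le\lambda\tau,\qquad \|\Phi H''\Phi^*\|_F\le\lambda\sqrt r\,\tau .
\]
Hence $A=\Phi H\Phi^*\mathcal S$ splits as $A_1+A_2$ with $\rank A_1\le r$ and $\|A_2\|\le2p\lambda^2\tau$. The matrix $A^q-A_2^q=\sum_{a<q}A_2^aA_1A^{q-1-a}$ has rank at most $qr$, and $G=E^*A^q\Phi$. By \eqref{eq:R} and the choice of $q$, every unit $u\perp\range(Y)$ satisfies
\begin{equation}\label{eq:small}
\|u^*G\|\le C\sqrt{2dS}\,(2p\lambda^2\tau)^q\le(4p\lambda^2\tau)^q .
\end{equation}

\emph{Step 2: an energy estimate.} Fix a unit vector $x$ and a real $\eta$ with $|\eta|\le\eta_0=1/(4p^2\lambda^2\tau)$. Since $H\mathcal C$ is nilpotent, we may define
\[
f=(\Id-\ii\eta H\mathcal C)^{-1}H\Phi^*Ex,\qquad z=|\eta|\,\|\Phi f\| .
\]
Then $f=Hy$ with $y=\Phi^*Ex+\ii\eta\,\mathcal Cf$. The number $f^*y=y^*Hy$ is real. Taking its imaginary part and using \eqref{eq:kernel},
\[
0=\operatorname{Im}\big((\Phi f)^*Ex\big)+\tfrac\eta2\big(\|\Phi f\|^2-f^*\Gamma f\big).
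\]
Therefore $z^2\le2z+2p\lambda\eta^2\|f\|^2$. On the coordinates of one dyadic length, $H\Phi^*$ has norm at most $\sq(H)\le\tau$. So $\|H\Phi^*\|\le\sqrt\lambda\,\tau$. From $f=H\Phi^*(Ex+\ii\eta\,\mathcal S\Phi f)$ we get $\|f\|\le\sqrt\lambda\,\tau(1+p\lambda z)$, and thus
\[
z^2\le2z+4p^3\lambda^4\eta^2\tau^2(1+z^2)\le2z+\tfrac14(1+z^2).
\]
It follows that $z\le3$.

\emph{Step 3: Bernstein's inequality.} The polynomial
\[
P(\eta)=\eta\,u^*E^*\Phi\sum_{a<q}(\ii\eta H\mathcal C)^aH\Phi^*Ex
\]
has degree at most $q$, and $P'(0)=u^*(\sum_tH_t)x$. Summing the geometric series gives
\[
P(\eta)=\eta\,u^*E^*\Phi f-\eta(\ii\eta)^qu^*Gf .
\]
By Step 2 and \eqref{eq:small}, $|P(\eta)|\le2z\le6$ on $[-\eta_0,\eta_0]$. Hence $|P'(0)|\le24qp^2\lambda^2\tau$. Since $x$ is arbitrary and $\sum_tH_t$ is Hermitian, the theorem follows.\qed

\subsection{Proof of Theorem \ref{thm:clean}}
We first prove a one-sided statement. In it, $X$ and $Z$ denote the tall matrices with block rows $X_j$ and $Z_j$, and the subscript $\le j$ keeps the first $j$ block rows. An update $D_t$ with $t\in\mathcal T_j$ is \emph{placed} by putting it in block row $j$ of a zero matrix.

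\begin{lem}\label{lem:nested}
Consider a windowed stream of $d'\times d$ matrices, with delay $p\le5\Lambda$, whose placed updates are $(r,\tau)$-regular. Suppose that a matrix $L$ of rank at most $k$ satisfies
\[
\|X-L\|\le\tau,\qquad\|Z-L\|_F\le\sqrt r\,\tau,\qquad\|L\|\le2^{10\Lambda}\tau .
\]
In memory $\lesssim(d+d')(k+r)$ we can compute increasing projectors $0=U_0,U_1,\dots$ of rank at most $21k\Lambda$, with $U_j$ available at the end of window $j$. With high probability, $\Pi_j=\Id-U_j$ satisfies $\|X_{\le j}\Pi_j\|\le Cp^2\Lambda^3\tau$ for all $j$, and the matrix with block rows $X_j\Pi_j$ has norm at most $Cp^2\Lambda^4\tau$.
\end{lem}

\begin{proof}
\emph{Step 1: a subspace for the residual.} Run Algorithm \ref{alg:power} on the dilations of the placed updates, which are $(2r,\tau)$-regular. An update of window $j$ reads and writes only the last $d$ coordinates and the $d'$ coordinates of block $j$. So only these are stored. In block $j$, the Gaussian entries are drawn when window $j$ opens, and the iterates $F_t^{(a)}$ with $a\ge1$ vanish until then.

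At the end of window $j$, the current $Y$ is the output for the sequence with all later updates set to zero, and that sequence is still regular. Let $P_j$ project onto the range of the last $d$ rows of $Y$, so that $\rank P_j\le\ell\lesssim r$. If $P_jx=0$, then $(0,x)\perp\range(Y)$. Theorem \ref{thm:power} gives
\[
\|(X-Z)_{\le j}(\Id-P_j)\|\le Cp^2\Lambda^3\tau .
\]

\emph{Step 2: a small proxy for $X_{\le j}$.} The matrix $W=Z_{\le j}+(X-Z)_{\le j}P_j$ is within $Cp^2\Lambda^3\tau$ of both $X_{\le j}$ and $L_{\le j}$. Let $W_2$ be what remains of $(Z-L)_{\le j}$ after its best rank-$r$ approximation is removed. Then $\|W_2\|\le\tau$, $\|W_2\|_F\le\sqrt r\,\tau$, and $W-W_2$ has rank at most $k+r+\ell$.

Take an independent Gaussian matrix $\Psi$ with $C(k+r+\ell)$ columns, drawn block by block. Maintain $\Psi_{\le j}^*Z_{\le j}$ and $\Psi_{\le j}^*X_{\le j}$, and form $G_j=\Psi_{\le j}^*W$ from them. Apply \eqref{eq:G} to the range of $W-W_2$ and to the matrix $W_2^*$. With $\mu=Cp^2\Lambda^3\tau$, we obtain for all $x$
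\begin{equation}\label{eq:proxy}
\|G_jx\|^2\le8\big(\|Lx\|^2+\mu^2\|x\|^2\big),\qquad\|X_{\le j}x\|\le2\|G_jx\|+\mu\|x\| .
\end{equation}

\emph{Step 3: the projectors.} Start from $\Pi=\Pi_{j-1}$. While $\|G_j\Pi\|>4\mu$, replace $\Pi$ by $\Pi-uu^*$, where $u$ is a top right singular vector of $G_j\Pi$. Call the result $\Pi_j$. By \eqref{eq:proxy}, $\|X_{\le j}\Pi_j\|\le9\mu$.

To count the replacements, put $A=\Pi L^*L\Pi+\mu^2\Id$. At a replacement,
\[
16\mu^2uu^*\preceq\Pi G_j^*G_j\Pi\preceq8A,
\]
so $\mu^2u^*A^{-1}u\le1/2$. The new $A$ is the direct sum of $\mu^2$ and the compression of the old $A$ to $u^\perp$. By Cramer's rule, its determinant is $\mu^2(u^*A^{-1}u)\det A\le\frac12\det A$. The determinant starts at most at $\mu^{2d}(1+2^{20\Lambda})^k$ and is never less than $\mu^{2d}$. So there are at most $21k\Lambda$ replacements in total. We stop the replacements at this number in any case, so the memory bound holds even if the hypotheses fail.

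\emph{Step 4: the block rows $X_j\Pi_j$.} Let $m$ be the number of windows. Then $\Pi_j=\Pi_m+\sum_{i>j}(U_i-U_{i-1})$. Group the pairs $j<i$ by the smallest dyadic interval containing both. Suppose that its left half ends at $a$ and its last window is $b$. The group contributes the block rows of the left half multiplied by $U_b-U_a$. This has norm at most $\|X_{\le a}\Pi_a\|\le9\mu$. Intervals of equal length involve disjoint block rows and mutually orthogonal projectors. So each of the $O(\Lambda)$ lengths contributes at most $9\mu$, and so does $X\Pi_m$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:clean}.}
Replace all matrices by their dilations. At the end we output the upper right block, which does not increase $\sq$, $\fr$ or the rank. The $L_j$ now have their ranges in one subspace $V$ of dimension at most $2k$.

The placed updates are $(2r,3\tau)$-regular. To see this, split each interval of a disjoint family into a union of whole windows and at most two pieces inside windows. This gives three families. For the pieces, placing does not increase $\sq$ or $\fr$. The unions occupy disjoint block rows, so their $\sq$ and $\fr$ are at most those of the unplaced family of whole windows. Thus Lemma \ref{lem:nested} applies with the parameters $2k,2r,3\tau$.

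During window $j$, compute $X_jU_{j-1}$ and $X_j\Omega$, where $\Omega$ is an independent Gaussian matrix with $Ck\Lambda$ columns. These determine $X_j\Pi_{j-1}\Omega$. Since $X_j$ is Hermitian, they also determine $X_j-\Pi_{j-1}X_j\Pi_{j-1}$. With $\Delta_j=U_j-U_{j-1}$, put
\[
\widetilde X_j=X_j-\Pi_{j-1}X_j\Pi_{j-1}+\Delta_jX_j\Pi_{j-1}\Omega(\Delta_j\Omega)^\dagger .
\]
This matrix has rank $\lesssim k$. By \eqref{eq:S}, its last term equals $\Delta_jX_j\Delta_j-F_j$, where $F_j=\Delta_jF_j\Delta_j$ and $\|F_j\|\le C\|X_j\Pi_j\|\lesssim\tau$. Therefore
\[
X_j-\widetilde X_j=\Pi_{j-1}X_j\Pi_j+(\Pi_jX_j+F_j)\Delta_j .
\]
Stack these matrices vertically. The first terms give norm $\lesssim\tau$ by Lemma \ref{lem:nested}. Each second term has norm $\lesssim\tau$, and the $\Delta_j$ are mutually orthogonal, so these also give norm $\lesssim\tau$. The adjoint of $X_j-\widetilde X_j$ has the same form, with $F_j^*$ in place of $F_j$. Hence $\sq(X-\widetilde X)\lesssim\tau$, and $E=\widetilde X-L$ satisfies $\sq(E)\lesssim\tau$.

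Finally, let $Q$ project onto the sum of $V$ and the range of the last $U_j$. Then $\rank Q\lesssim k$ and $(\Id-Q)E_j(\Id-Q)=0$ for every $j$. Consequently
\[
\fr(E)^2\le\sum_j\big(\|E_jQ\|_F^2+\|QE_j\|_F^2\big)\le2\rank(Q)\sq(E)^2\lesssim k\tau^2 ,
\]
as claimed.\qed

\subsection{Three lemmas for Algorithm \ref{alg:pass}}

\begin{lem}\label{lem:fourier}
Let $(A_t)$ satisfy $\|\sum_tA_t\ee^{-\ii\theta t}\|\le a$ for all real $\theta$.
\begin{itemize}
\item[(i)] Let $g(t)=\sum_j\ee^{\ii j\varphi}\beta_w(t-jw)$, where $j$ runs over a finite arithmetic progression. Then $(g(t)A_t)$ satisfies the same hypothesis with $C\Lambda^2a$ in place of $a$.
\item[(ii)] $\var(A)\le C\Lambda^3a$.
\end{itemize}
Both statements also hold for the Frobenius norm, with $\var_F$ in (ii).
\end{lem}
\begin{proof}
(i) Let the progression have $m$ terms and step $b$. The Fourier transform of $g$ has modulus at most $|d_w(\theta)|\,|d_m(b(\varphi-w\theta))|$. The second factor has period $2\pi/w$. Average the first factor over the shifts by this period and use \eqref{eq:D} twice. This shows that the mean modulus of the transform is at most $C\Lambda^2$. Multiplication by $g$ is convolution with this transform, which proves (i). The same proof works when $\beta_w$ is replaced by the indicator of $[0,w)$.

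(ii) Let $J_j=[jw,(j+1)w)$ and $G(\varphi)=\sum_j\ee^{\ii j\varphi}A_{J_j}$. By (i) for indicators, $\|G(\varphi)\|\le C\Lambda^2a$. Averaging $G^*G$ and $GG^*$ over $\varphi$ gives $\sq((A_{J_j})_j)\le C\Lambda^2a$. For the Frobenius version, average $\|G\|_F^2$. Every interval is a disjoint union of dyadic intervals, at most two of each length. The triangle inequality over these $O(\Lambda)$ families completes the proof.
\end{proof}

\begin{lem}\label{lem:cut}
Cut every matrix of a sequence $A$ into its columns, and every column into $\nu$ equal parts. Regard the pieces as matrices of the original size, listed in order. The sequence $D$ of pieces satisfies
\[
\sq(D)\le\sq(A)/\sqrt\nu,\qquad\var(D)\le C\Lambda\var(A),\qquad\var_F(D)\le C\Lambda\var_F(A).
\]
The same holds within windows that consist of whole matrices $A_t$.
\end{lem}
\begin{proof}
Let $W_i$ be nonnegative diagonal matrices, independent of $t$, with $\sum_iW_i^2\preceq\omega\Id$. Then
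\[
\sum_{t,i}W_iA_t^*A_tW_i\preceq\omega\sq(A)^2\,\Id,\qquad\sum_{t,i}A_tW_i^2A_t^*\preceq\omega\sq(A)^2\,\Id,
\]
and $\sum_{t,i}\|A_tW_i\|_F^2\le\omega\fr(A)^2$. The single pieces have this form with $\omega=1/\nu$. The sums of pieces over the dyadic intervals of one length inside each $A_t$ have this form with $\omega=1$. A general interval consists of a run of whole matrices and at most four such dyadic intervals of each length. Now apply the triangle inequality.
\end{proof}

\begin{lem}\label{lem:columns}
Let the columns of a matrix $X$ with $d$ rows arrive one at a time. Suppose that $\|X-L\|\le K$, $\rank L\le k$ and $\|L\|\le2^{2\Lambda}K$. In memory $\lesssim dk$ we can output each column of a matrix $Z$ as soon as that column of $X$ has arrived. With high probability, $\|Z-L\|\lesssim K$ and $\rank(Z-L)\le22k\Lambda$.
\end{lem}
\begin{proof}
We connect stages in series. Each receives the columns of $X$ and of a matrix $Z$ with $\|Z-L\|\le a$ and $\rank(Z-L)\le22k\Lambda$, and it halves $a$. The first stage receives $Z=0$ and $a=2^{2\Lambda}K$.

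Suppose that $a\ge\Lambda^7K$, and put
\[
\tau=a/\Lambda^5,\qquad r=\lceil22k\Lambda^{15}\rceil,\qquad\nu=\lceil4\Lambda^{10}\rceil .
\]
Cut the single matrix $X-Z=(X-L)+(L-Z)$ as in Lemma \ref{lem:cut}. The pieces are $(r,\tau)$-regular, because
\[
2a/\sqrt\nu\le\tau,\qquad C\Lambda K\le\tau,\qquad C\Lambda\sqrt{22k\Lambda}\,a\le\sqrt r\,\tau .
\]
Apply Lemma \ref{lem:nested} to $X^*$, with one row per window and delay one. Output $U_jx_j$, where $x_j$ is column $j$ of $X$. The new matrix $Z$ has rank at most $21k\Lambda$, and
\[
\|Z-L\|\le K+C\Lambda^4\tau\le a/2 .
\]
After at most $2\Lambda$ stages we have $a<\Lambda^7K$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pass}}
Write $E[g](\theta)=\widetilde X[g](\theta)-L[g](\theta)$. We prove by induction on $h$ that $\widetilde X[g]$ is available when the window $g$ ends, and that for all real $\theta$
\begin{equation}\label{eq:inv}
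\sq\big((E[g_{h,j}](\theta))_j\big)\le\tau_h,\quad\fr\big((E[g_{h,j}](\theta))_j\big)\le\sqrt{k_h}\,\tau_h,\quad\|E[g_h^\pm](\theta)\|\le\tau_h .
\end{equation}
Here $\tau_h=\Lambda^{C_1(h+1)}K$ with an absolute constant $C_1$.

It suffices to bound the errors on one chain at one grid frequency. Combining the $p$ interior chains costs a factor $\sqrt p$. Passing from the grid to all $\theta$ costs a factor $C\Lambda$, by \eqref{eq:D}, \eqref{eq:I} and the triangle inequality. So fix a chain and a grid frequency $\theta$. We condition on the randomness of the earlier stages, so that the input of the routine is a fixed sequence.

\emph{The noise.} By \eqref{eq:D} and \eqref{eq:I}, $\|N[1](\varphi)\|\le C\Lambda K$ for all real $\varphi$. By Lemma \ref{lem:fourier}(i), the sequence $(N[g_{h-1,i}](\theta))_i$ satisfies the hypothesis of that lemma with $a\lesssim K$. Applying (i) with the multiplier $\chi$, and then (ii), gives
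\begin{equation}\label{eq:noise}
\var\big((\chi(i)N[g_{h-1,i}](\theta))_i\big)\lesssim K .
\end{equation}
In particular, the matrices $N[g](\theta)$, for $g$ in the chain, have $\sq\lesssim K$.

\emph{The low-rank matrices.} On an interior chain we use Theorem \ref{thm:clean} with $k=k_h$, taking as $L_j$ the matrices $A_j$ of Proposition \ref{prop:rank}. For a boundary window of level $h\ge1$ we use $k=k_{h-1}$ and the corresponding combination of the matrices $A_i$ of its children. In both cases, the $L_j$ differ from the matrices $L[g](\theta)$ by at most $K$ in $\fr$, and hence in $\sq$. This difference is absorbed in the bounds below. The boundary windows of level $0$ are treated separately. The condition $\sq(L)\le2^{10\Lambda}\tau$ always holds, since $\|L[g](\theta)\|\le T\kappa K$ and we take $\tau\ge K$.

\emph{Level $0$ when $\kappa^2\ge T$.} Here $w_0=1$, the interior windows are the frames, and the boundary windows vanish. The matrix obtained by putting the frames of $\ten L$ side by side has rank at most $RT$. By Parseval's identity its norm is at most $\kappa K$, and the corresponding matrix for $\ten N$ has norm at most $K$. Lemma \ref{lem:columns} therefore yields frames $Z_t$ with
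\[
\|\ten Z-\ten L\|_F\lesssim\sqrt{RT}\,K,\qquad\|\ten X-\ten Z\|_F\lesssim\sqrt{I_1}\,K .
\]
Split $\ten X-\ten Z=\ten N+(\ten L-\ten Z)$. Each window is a single frame. So Lemma \ref{lem:cut} with $\nu=I_1T$, together with \eqref{eq:noise}, shows that the updates are $(k_0,\tau)$-regular within windows for some $\tau\lesssim K$. Theorem \ref{thm:clean} applies with $r=k=k_0$ and the rough estimates $\ee^{-\ii\theta t}Z_t$. It gives \eqref{eq:inv} for $h=0$.

\emph{Level $0$ when $\kappa^2<T$.} Now the rough estimates are zero and $k_0\ge R\kappa^2$. Hence $\|\widehat L_f\|_F\le\sqrt{k_0}\,K$ for all $f$. The Frobenius version of the argument for \eqref{eq:noise} gives
\begin{equation}\label{eq:signal}
\var_F\big((\chi(t)L[g_{-1,t}](\theta))_t\big)\lesssim\sqrt{k_0}\,K .
\end{equation}
By Parseval's identity, the frames of $\ten X$ have $\sq\le(\kappa+1)K\le2\sqrt TK$. By \eqref{eq:noise}, \eqref{eq:signal} and Lemma \ref{lem:cut}, the updates are $(k_0,\tau)$-regular for some $\tau\lesssim K$. Inequality \eqref{eq:signal} also bounds $\fr$ of the matrices $L[g](\theta)$ on the chain, which is the required bound on $\fr(Z-L)$. For a boundary window, take as the low-rank matrix the rank-$k_0$ truncation of $L[g](\theta)$. By \eqref{eq:signal}, its spectral error is $\lesssim K$. Theorem \ref{thm:clean} with $r=k=k_0$ again gives \eqref{eq:inv} for $h=0$.

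\emph{Level $h\ge1$.} The rough estimate of a window is $\sum_i\chi(i)\widetilde X[g_{h-1,i}](\theta)$, summed over its children. The updates are
\[
D_i=\chi(i)N[g_{h-1,i}](\theta)-\chi(i)E[g_{h-1,i}](\theta).
\]
We first check that this is a windowed stream with delay $p$. Child $i-p$ ends before child $i$ begins, so the test matrices for $D_i$ are known before the first frame of child $i$. Their products with $X[g_{h-1,i}](\theta)$ and its adjoint are accumulated as the columns arrive. When the child ends, its estimate becomes available, and the products with the estimate are subtracted. The windows of a chain do not overlap, so the products with whole windows and their rough estimates are obtained in the same way. After each frame, the levels are processed in increasing order.

Put $r=pBk_{h-1}$. By \eqref{eq:noise} and \eqref{eq:inv} at level $h-1$, we have $\sq(D)\lesssim\tau_{h-1}$, and the first part of $D$ has $\var\lesssim K$. A window has at most $pB$ children. By the Cauchy--Schwarz inequality and \eqref{eq:inv}, the second part of $D$ therefore has $\var_F\le\sqrt r\,\tau_{h-1}$ within windows. For the same reason, the rough estimates are within $\sqrt r\,\tau_{h-1}$ of the matrices $L[g](\theta)$ in $\fr$. So Theorem \ref{thm:clean} applies with some $\tau\lesssim\tau_{h-1}$. The hidden powers of $\Lambda$ depend neither on $h$ nor on $C_1$. This proves \eqref{eq:inv} at level $h$ if $C_1$ is large enough.

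\emph{The output.} Let $A_f$ be the right side of \eqref{eq:tele} with $\widetilde X$ in place of $X$. Then
\[
\|A_f-\widehat L_f\|\le a:=2(h_*+1)\tau_{h_*},
\]
and so $\sigma_{R+1}(A_f)\le a$. We can multiply by $A_f$ and $A_f^*$ using only the stored boundary estimates. Let $P$ project onto the range of $(A_fA_f^*)^q\Omega$, where $q=\lceil\Lambda\rceil$ and $\Omega$ is Gaussian with $C(R+\Lambda)$ columns. If $u$ is a unit vector with $Pu=0$, then Jensen's inequality and \eqref{eq:R} give
\[
\|A_f^*u\|^{2q}\le u^*(A_fA_f^*)^qu\le C\sqrt{I_1}\,a^{2q}.
\]
Hence $\|A_f-PA_f\|\le2a$, and the rank-$R$ truncation of $PA_f$ is within $6a$ of $\widehat L_f$. These truncations form $\widetilde{\ten L}$. Since $T/w_0\le2\min\{T,\kappa^2\}$, we have $h_*\le2+\log_B\min\{T,\kappa^2\}$. The error bound follows.

\emph{The memory.} Level $h\ge1$ runs $pw_h(p+2)$ routines, each with memory $\lesssim nBk_{h-1}$. Since $w_{h-1}\le T$, we have $w_hk_{h-1}\le4BRT$. So the level uses memory $\lesssim B^2nRT$. Level $0$ and the column cleaning use memory $\lesssim nRT$. Interior estimates are discarded once the next level has multiplied by them, and only the two boundary estimates of each level are kept. There are $O(\Lambda)$ levels.\qed

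\subsection{Proof of Theorem \ref{thm:main}}
We may assume $v\le\Lambda$, since $T^{\gamma^v}\le2$ once $v\ge\log_2\Lambda$. Put
\[
\ten L=\ten X_R,\qquad B=\min\{T+1,\lceil\Lambda^{2c_0/\gamma}\rceil\},\qquad a_0=2\Lambda^{2c_0}.
\]
For either value of $B$, the bound of Theorem \ref{thm:pass} is at most $\frac12a_0\min\{T,\kappa^2\}^{\gamma/2}K$.

\emph{A known noise level.} Suppose first that we know a number $K$ with $\sigma\le K\le2\sigma$. Define
\[
\kappa_0=M/\varepsilon,\qquad\kappa_{i+1}=a_0\min\{T,\kappa_i^2\}^{\gamma/2}.
\]
Then $1\le\kappa_i\le2^{2\Lambda}$. We construct tensors $\ten X^{(i)}$ of tubal rank at most $R$ with $\|\ten X^{(i)}-\ten L\|\le\kappa_iK$, starting from $\ten X^{(0)}=0$.

In pass $i+1$, subtract $\ten X^{(i)}$ from the incoming columns. The difference is the sum of $\ten L-\ten X^{(i)}$, which has tubal rank at most $2R$, and $\ten X-\ten L$, which has norm at most $K$. Apply Algorithm \ref{alg:pass} with the parameters $2R,K,\kappa_i,B$. Add its output to $\ten X^{(i)}$ and truncate to tubal rank $R$. Truncation at most doubles the distance to $\ten L$, so the result $\ten X^{(i+1)}$ has the required accuracy. Since $\gamma\le1/2$, induction gives $\kappa_i\le a_0^2T^{\gamma^i/2}$ for $i\ge1$. Thus
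\[
\|\ten X-\ten X^{(v)}\|\le a:=(1+\kappa_v)K\lesssim T^{\gamma^v}\sigma .
\]

\emph{An unknown noise level.} Run this procedure in parallel for $K=2^j\varepsilon$, $0\le j\le\lceil\log_2(M/\varepsilon)\rceil$. One of these values lies in $[\sigma,2\sigma]$. The other runs also respect the memory bound and return tensors of tubal rank at most $R$. During the first pass, also accumulate $\widehat X_f\Omega$ for every $f$, where $\Omega$ is an independent Gaussian matrix with $CR\Lambda$ columns.

Fix $f$. Let $P$ and $Q$ project onto the sums of the column spaces and of the row spaces of the $f$-th slices of all the outputs. Their ranks are at most $R\Lambda$. The good run shows that $\|(\Id-P)\widehat X_f\|\le a$ and $\|\widehat X_f(\Id-Q)\|\le a$. By \eqref{eq:S}, the matrix $P\widehat X_f\Omega(Q\Omega)^\dagger$ is within $Ca$ of $\widehat X_f$. Its rank-$R$ truncation is therefore within $\sigma+2Ca$ of $\widehat X_f$.

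We do this for $0\le f\le T/2$. For $f=0$ and $f=T/2$ the slice is real, and we take the real part before truncating, which does not increase the error. The remaining slices are defined by conjugate symmetry. The resulting tensor $\widetilde{\ten X}$ is real and satisfies \eqref{eq:main}.

\emph{Resources and probability.} The memory is $\lesssim B^2nRT$, which is at most $\Lambda^{C/\gamma}nRT$. All dimensions and loop lengths are polynomial in $I_1I_2I_3$ and $\Lambda$. The estimates \eqref{eq:G} are used at most $2^{10\Lambda}$ times, always for a subspace and a matrix that are independent of the Gaussian matrix concerned. So the failure probability is at most $2^{-20\Lambda}\le\delta$.

\emph{The Frobenius bound.} In one Fourier slice, let $N$ be the slice of $\ten X-\ten X_R$ and let $E$ be the slice of $\ten X_R-\widetilde{\ten X}$. Then $\|N\|\le\sigma$, $\rank E\le2R$ and $\|E\|\le2\alpha\sigma$. Hence
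\[
\|N+E\|_F^2\le\|N\|_F^2+4R\|N\|\|E\|+2R\|E\|^2\le\|N\|_F^2+16R\alpha^2\sigma^2 .
\]
Averaging over the slices proves \eqref{eq:frob}.\qed

\end{document}
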